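# Distinguishing Causes from Correlated Errors in Alternative Acyclic Directed Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Peña's alternative acyclic directed mixed graphs, a directed edge stands for a direct cause and an undirected edge for a conditional dependence between two errors. We ask when observational data can tell the two apart. We answer this question for linear Gaussian models with a known causal ordering and at most one edge per pair of nodes. Two such graphs define the same model if and only if they are joined by a sequence of graphical moves, which we call covered switches. The edges whose type is determined by the distribution can be found in polynomial time. In contrast, deciding Markov equivalence is coNP-complete, even for two graphs that differ in the type of one edge. Finally, we show that covered switches do not suffice when the ordering is unknown.

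## 1. Introduction

Andersson-Madigan-Perlman chain graphs (AMP CGs) describe systems of regressions whose errors follow an undirected graphical model (Andersson et al., 2001). Peña (2016) generalizes them by admitting semidirected cycles and double edges, and calls the result alternative acyclic directed mixed graphs (ADMGs). An intervention propagates along a directed edge of such a graph but not along an undirected one. Later works study causal effect identification when the graph is given (Peña, 2017; Peña and Bendtsen, 2017). We ask an earlier question: Which edges can the observational distribution certify as directed, and which as undirected? Knowing the temporal order does not settle this, because the order fixes the direction of a causal edge but not whether the edge is causal.

For AMP CGs, the question reduces to Markov equivalence, which is well understood (Andersson et al., 2001; Andersson and Perlman, 2006). The reduction fails for alternative ADMGs, where a missing edge may constrain the distribution without implying any independence. The closest work concerns the original ADMGs, which have bidirected edges and thus zeros in the error covariance matrix instead of its inverse. When these have no double edges, Nowzohour et al. (2017) give necessary conditions and separate sufficient conditions for distribution equivalence, and van Ommen (2024) gives a randomized test of algebraic equivalence. Their Markov equivalence is decidable in polynomial time (Hu and Evans, 2020). Meek and Sadeghi (2026) characterize Markov equivalence for separable mixed graphs, but under a separation criterion that does not cover AMP CGs. We know of no earlier characterization or complexity result for either kind of equivalence of alternative ADMGs.

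Section 2 fixes the notation, and Section 3 associates a constraint with each missing edge. Section 4 contains the main results, which characterize distribution equivalence and the edges that it determines. Section 5 shows that the corresponding problems for independences are intractable. Section 6 considers unknown orderings, and Section 7 discusses what remains open. The proofs are in the appendix.

## 2. Preliminaries

All graphs are over a set $V$ of $n$ nodes, and ADMG always means alternative ADMG. An ADMG has directed edges (*arrows*) and undirected edges (*lines*), and no directed cycles. It is *simple* if no two nodes are joined by more than one edge. We write $Pa(v)$, $Ch(v)$ and $Ne(v)$ for the parents, children and neighbours of $v$, where neighbours are the nodes joined to $v$ by a line. The set $An(Z)$ consists of $Z$ and its ancestors. We fix a total ordering $\prec$ of $V$. An *ordered graph* is a simple ADMG in which $u\to v$ implies $u\prec v$.

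A route is a path in which nodes may repeat. An inner node $c$ of a route is a *collider* if one of its two edges is an arrow into $c$ and the other is a line or an arrow into $c$. Given $Z\subseteq V$, we call

- a *path* connecting if its colliders are in $An(Z)$, and each of its non-colliders is outside $Z$ or else lies between two lines and has a parent outside $Z$;
- a *route* connecting if its colliders are in $Z$ and its non-colliders are not.

Two nodes outside $Z$ are joined by a connecting path if and only if they are joined by a connecting route (Peña, 2016, Theorem 2). Otherwise, they are *separated* by $Z$. Graphs with the same separations are *Markov equivalent*.

An ADMG $G$ represents the structural equations
$$X_v=\sum_{u\in Pa(v)}R_{uv}X_u+\epsilon_v,\qquad \epsilon\sim\mathcal N(0,K^{-1}).$$
Here $R$ vanishes outside the arrows, and $K$ is positive definite and vanishes outside the diagonal and the lines. The precision matrix of $X$ is
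$$P=(I-R)K(I-R)^\top. \tag{1}$$
Let $M(G)$ be the set of these matrices. We call $G$ and $H$ *distribution equivalent*, or just *equivalent*, if $M(G)=M(H)$.

## 3. Constraints for Simple ADMGs

Let $G$ be simple and let $P$ be any positive definite matrix. Choose a basis $(p_v)_{v\in V}$ of $\mathbb R^n$ with Gram matrix $P$. Treating children before parents, define
$$e_v=p_v-\Pi_{Ch(v)}\,p_v, \tag{2}$$
where $\Pi_S$ is the orthogonal projection onto $E_S=\operatorname{span}\{e_u:u\in S\}$. This is the Gram-Schmidt process, run along the arrows only.

**Theorem 1.** *Let $G$ be a simple ADMG with $m$ edges. Then $P\in M(G)$ if and only if $\langle e_u,e_v\rangle=0$ for all distinct non-adjacent $u$ and $v$. In that case the parameters are unique, and they satisfy*
$$K_{uv}=\langle e_u,e_v\rangle,\qquad e_v=p_v+\sum_{u\in Ch(v)}R_{vu}e_u.$$
*Moreover, $M(G)$ is a connected closed submanifold of the positive definite cone, of dimension $n+m$. Equivalent simple ADMGs have the same adjacencies.*

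For example, consider the second graph in Figure 1 of Peña (2016):
$$G_1:\qquad A\to B\to C\to D,\qquad A-C,\qquad B-D.$$
It has no separations. Nevertheless, its model is the hypersurface $\langle e_A,e_D\rangle=0$.

The next theorem shows that the equivalence class is exactly what a search for the sparsest graph can recover.

**Theorem 2.** *For almost all parameters of a simple ADMG $G$, the simple ADMGs with the fewest edges whose models contain $P$ are exactly those equivalent to $G$.*

## 4. Distribution Equivalence of ADMGs

Suppose that $v\to t$ or $v-t$ is in a simple ADMG. Let $T(v,t)$ consist of $t$ and the nodes that can be reached from $t$ along lines without leaving $Ch(v)\cup\{t\}$. We call $(v,t)$ *covered* if

- C1: every parent of $v$ is a parent of every node in $T(v,t)$, and
- C2: every neighbour of a node in $T(v,t)$ is equal or adjacent to $v$.

A *covered switch* replaces $v\to t$ with $v-t$, or vice versa, for a covered pair $(v,t)$. The conditions do not depend on the type of this edge, so the switch can be undone.

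The name follows Chickering (1995), whose reversal of a covered arrow in a DAG amounts to two covered switches. Zhang and Spirtes (2005) use single-edge changes similarly for ancestral graphs. Here the conditions concern a whole connected set of children.

**Theorem 3.** *Two ordered graphs $G$ and $H$ are equivalent if and only if a sequence of covered switches, passing through ordered graphs only, transforms $G$ into $H$. If they are equivalent and have $m$ edges, then $2m^2$ switches suffice. Moreover, they are then equivalent to the ordered graph with the same adjacencies whose arrows are those of $G$ together with those of $H$.*

The theorem applies to any two simple ADMGs whose arrows jointly form no directed cycle, since these share an ordering.

By the *class* of an ordered graph we mean the set of ordered graphs equivalent to it. Theorem 3 implies that each class has a member $G^*$ that contains the arrows of all the members. It plays the role of Frydenberg's (1990) largest chain graph, although it maximizes arrows rather than lines. It can be computed as follows.

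| | |
|---|---|
| 1 | For each node $a$, from last to first, and each line $a-c$ in $G$ with $a\prec c$ |
| 2 | $\quad$ Set $F=G$ |
| 3 | $\quad$ While $F$ has a covered arrow $v\to u$ with $u\preceq a$, switch it in $F$ |
| 4 | $\quad$ If $(a,c)$ is covered in $F$, replace $a-c$ with $a\to c$ in $G$ |

**Theorem 4.** *The algorithm transforms an ordered graph $G$ into $G^*$ in polynomial time. Hence, equivalence of ordered graphs is decidable in deterministic polynomial time.*

### 4.1. Compelled Edges

An edge is *compelled* if it has the same type in every member of the class. The compelled lines are exactly the lines of $G^*$. It remains to find the compelled arrows.

For a set $\mathcal S$ of arrows of $G^*$, let $G^*_{\mathcal S}$ be the result of turning them into lines. Let $T^*(v,t)$ denote $T(v,t)$ computed in $G^*$. The *closure* of an arrow is the smallest set $\mathcal S$ that contains it and obeys the following monotone rule:

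- If $v\to t$ is in $\mathcal S$, $w\to v$ is in $G^*$, and some node of $T^*(v,t)$ is not a child of $w$ in $G^*_{\mathcal S}$, then $w\to v$ is in $\mathcal S$.

A *conflict* in $\mathcal S$ consists of an arrow $v\to t$ in $\mathcal S$, a node $u\in T^*(v,t)$, and a node $z\ne v$ not adjacent to $v$, such that

- $z-u$ is in $G^*$, or
- $z\prec v$ and $z\to u$ is in $\mathcal S$.

**Theorem 5.** *An arrow of $G^*$ is compelled if and only if its closure $\mathcal S$ has a conflict. If there is no conflict, then $G^*_{\mathcal S}$ is a member of the class in which that edge is a line. Hence, all the compelled edges can be found in polynomial time.*

For $G_1$, the graph $G^*$ results from replacing $A-C$ with $A\to C$. The arrow $A\to B$ has a conflict, due to $B-D$. The closure of $C\to D$ acquires first $A\to C$ and $B\to C$, and then $A\to B$, so it has a conflict too. The other two arrows are their own closures and have none.

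Thus, the distribution generically certifies that $A\to B$ and $C\to D$ are causal and that $B-D$ is not, although $G_1$ implies no independence at all.

## 5. Markov Equivalence of ADMGs

The learning algorithm of Peña (2016) uses independences rather than the whole distribution. Although independences carry less information, it is harder to decide what they determine.

**Theorem 6.** *Deciding Markov equivalence of ADMGs is coNP-complete, even for two ordered graphs that differ only in the type of one edge. Moreover, it is NP-hard to decide whether a given edge of an ordered graph has the same type in all the Markov equivalent ordered graphs with the same adjacencies.*

The hardness is therefore due to semidirected cycles alone, and needs no double edges. Mogensen (2023) proves coNP-completeness for local independence graphs, which are cyclic and have a different separation criterion.

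## 6. ADMGs Without a Common Ordering

Covered switches make sense without an ordering, so one may expect them to generate every equivalence. They do not.

**Theorem 7.** *There are two distinct equivalent simple ADMGs on ten nodes, neither of which has a covered pair. Nevertheless, equivalence of arbitrary simple ADMGs is decidable in randomized polynomial time with one-sided error.*

The second statement combines Theorem 1 with the identity testing approach of van Ommen (2024).

## 7. Discussion

We have determined which edges of a simple linear Gaussian ADMG can be recognized as causal from its distribution and its ordering. The answer is graphical and computable in polynomial time, whereas its counterpart for independences is NP-hard.

We have not obtained a graphical characterization for unknown orderings. By Theorem 7, it would need at least one further kind of move. Double edges also remain open, since they make the parameters non-unique.

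## Appendix: Proofs

**Proof of Theorem 1.** Consider the pairs $(R,K)$ such that $R$ vanishes outside the arrows, and $K$ is positive definite and vanishes on the pairs joined by an arrow. For any positive definite $P$, Equation (2) yields such a pair satisfying (1), with $p=(I-R)e$ and $K$ the Gram matrix of $e$.

Conversely, let such a pair satisfy (1), and put $e=(I-R)^{-1}p$. Then $e$ has Gram matrix $K$, so $e_v\perp E_{Ch(v)}$. Also, $e_v-p_v\in E_{Ch(v)}$. Hence $e$ is given by (2).

Thus, $P\mapsto(R,K)$ is an analytic bijection, with analytic inverse, from the positive definite cone onto this convex set of pairs. It maps $M(G)$ onto the linear section where $K$ also vanishes on the non-adjacent pairs. This proves all the claims but the last.

The tangent space of $M(G)$ at $I$ consists of the matrices $\dot K-\dot R-\dot R^\top$. These are the symmetric matrices that vanish on the non-adjacent pairs. So $M(G)$ determines the adjacencies. ∎

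**Proof of Theorem 2.** If $M(G)\not\subseteq M(H)$, then some constraint of $H$ is a nonzero analytic function of the parameters of $G$, and it vanishes only on a null set. There are finitely many graphs $H$. So, for almost all parameters, $P\in M(H)$ if and only if $M(G)\subseteq M(H)$.

By dimension, such an $H$ has at least as many edges as $G$. If it has equally many, then $M(G)$ is open and closed in the connected manifold $M(H)$, and the two coincide. ∎

**Lemma 1.** *A covered switch transforms a simple ADMG into an equivalent simple ADMG.*

*Proof.* Let the switch of $(v,t)$ transform $G$ into $G'$, and let $T=T(v,t)$. A new directed cycle would require a directed path in $G$ from $t$ to a parent of $v$. That parent is a parent of $t$ by C1, which is impossible. As the switch can be undone, it suffices to prove that $M(G)\subseteq M(G')$.

Let $P\in M(G)$ and $T'=T\cap Ch_{G'}(v)$. Put $e'_u=e_u$ for $u\neq v$, and
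$$e'_v=(I-\Pi_{T'})\Big(e_v-\sum_{u\in T}R_{vu}e_u\Big).$$
Then $e'_v-p_v\in E_{Ch_{G'}(v)}$ and $e'_v-e_v\in E_T$. By C1, replacing $e$ with $e'$ does not change $E_{Ch(w)}$ for any parent $w$ of $v$. Hence $p=(I-R')e'$ for some $R'$ supported on the arrows of $G'$.

It remains to check that $e'_v\perp e_u$ when $u\ne v$ and $u\notin Ne_{G'}(v)$. If $u\in T$, then $u\in T'$ and this holds by construction. If $u\notin T$, then $e_u\perp e_v$, so it suffices to show that $u$ has no neighbour in $T$. Otherwise, $u$ would be a child or a parent of $v$ by C2. A child would belong to $T$. A parent would be joined to a node of $T$ by two edges, by C1. ∎

Let $a-c$ be a line of an ordered graph $G$, with $a\prec c$. We call it *free* if, whenever the Gram matrix of $p$ is in $M(G)$, it remains in $M(G)$ after replacing $p_a$ with $p_a+\tau e_c$, for every $\tau\in\mathbb R$.

The next lemma is the main step. It rules out cancellations by restricting $K$ to be an M-matrix, a device familiar from incomplete factorizations (Meijerink and van der Vorst, 1977).

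**Lemma 2.** *If $a-c$ is free, then $(a,c)$ is covered or $G$ has a covered arrow $v\to u$ with $u\preceq a$.*

*Proof.* Let $K=I-W$, where $W$ is symmetric, positive on the lines, zero elsewhere, and has row sums below 1. Let $R$ be positive on the arrows. These edge parameters range over a non-empty open set $\Theta$.

Replace $p_a$ with $p_a+\tau e_c$ and apply (2) to obtain $e_v(\tau)$. Let $\delta_v=\sum_uN_{vu}e_u$ be its derivative at $\tau=0$. Since $e_v(\tau)-p_v$ is in the span of the $e_u$ with $u\succ v$, we have $N_{vu}=0$ unless $v\prec u$. Also, $\delta_v=0$ for $v\succ a$.

By freeness, the identities in Theorem 1 hold for all $\tau$. Differentiating them gives
$$\delta_v-\sum_{u\in Ch(v)}R_{vu}\delta_u-\mathbf 1_{v=a}\,e_c\in E_{Ch(v)}, \tag{3}$$
$$\langle\delta_v,e_u\rangle+\langle e_v,\delta_u\rangle=0\qquad\text{if }u\ne v\text{ and }u\notin Ne(v). \tag{4}$$
For $v\prec u$, these read
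$$N_{vu}=\sum_wR_{vw}N_{wu}+\mathbf 1_{(v,u)=(a,c)}\qquad\text{if }u\notin Ch(v), \tag{5}$$
$$N_{vu}=\sum_xN_{vx}W_{xu}+\sum_xN_{ux}W_{xv}\qquad\text{if }u\notin Ne(v). \tag{6}$$

These equations determine row $v$ of $N$ from the later rows. First, (5) gives the entries outside $C=Ch(v)$. Then (6) gives those in $C$, upon multiplying by $(I-W_{CC})^{-1}=\sum_{k\ge0}W_{CC}^k$, which is nonnegative. By induction, $N\geq0$, and row $v$ depends only on the parameters of edges with both ends $\succeq v$.

Fix a point of $\Theta$, and let $v$ be the first node with $\delta_v\ne0$. Since $N_{ac}=1$, we have $v\preceq a$. Let $D=\{u:N_{vu}>0\}$. Then:

- (a) Every parent $w$ of $v$ is a parent of every $u\in D$. Otherwise, (5) gives $N_{wu}>0$, contradicting the choice of $v$.
- (b) A child of $v$ with a neighbour in $D$ is in $D$, by (6).
- (c) A node $z\prec v$ with a neighbour in $D$ is a neighbour of $v$. Otherwise, (6) gives $N_{zv}\ge\sum_xN_{vx}W_{xz}>0$, again a contradiction.

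**Case 1.** Suppose that $v=a$. Then $T(a,c)\subseteq D$ by (b). So C1 holds by (a), and C2 holds for the nodes before $a$ by (c). If $z\succ a$ is not adjacent to $a$, then $N_{az}=0$ by (5), so $z$ has no neighbour in $D$ by (6). Thus, $(a,c)$ is covered.

**Case 2.** Suppose that $v\prec a$. Partition the nodes after $v$ into its children $C$, its neighbours $Y$, and the rest $Z$. For $z\in Z$, let
$$r_z=e_z-\Pi_Ce_z=e_z+\sum_{u\in C}\rho_{zu}e_u,\qquad \rho_{zC}=W_{zC}(I-W_{CC})^{-1}\geq0.$$
Note that $\rho_{zu}>0$ if $z$ has a neighbour in $T(v,u)$.

Add the equations (4) for the pairs $(v,z)$ and $(v,u)$, $u\in C$, with weights 1 and $\rho_{zu}$. Using (3) and $r_z\perp E_C$, we get
$$\sum_{u\in C}R_{vu}\langle\delta_u,r_z\rangle=\sum_{y\in Y}W_{vy}\Big(N_{zy}+\sum_{u\in C}\rho_{zu}N_{uy}\Big).$$
This identity holds throughout $\Theta$. It is linear in the freely varying parameters $R_{vu}$ and $W_{vy}$, whose coefficients involve only edges with both ends after $v$. So every coefficient vanishes. By nonnegativity,
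$$\langle\delta_u,r_z\rangle=0\quad\text{and}\quad\rho_{zu}N_{uy}=0\qquad\text{for all }u\in C,\ y\in Y,\ z\in Z. \tag{7}$$

Assume that $N_{uy}=0$ for all $u\in C$ and $y\in Y$. Then $\delta_v\in E_{C\cup Z}$ by (5), and $\delta_v\perp E_C$ by (4). Moreover, $\delta_v\perp r_z$ for all $z\in Z$, by (3) and (7). Since $E_C$ and the $r_z$ span $E_{C\cup Z}$, we get $\delta_v=0$, a contradiction.

Hence $N_{uy}>0$ for some $u\in C$ and $y\in Y$. In particular $\delta_u\neq0$, so $u\preceq a$. By (6), $N_{vu}\ge N_{uy}W_{yv}>0$, and so $T(v,u)\subseteq D$ by (b). Then C1 holds by (a), and C2 holds for the nodes before $v$ by (c). It holds for the nodes after $v$ because (7) gives $\rho_{zu}=0$ for all $z\in Z$. Thus, $v\to u$ is covered. ∎

**Lemma 3.** *Let $G$ be an ordered graph with $m$ edges and a line $a-c$, where $a\prec c$. Let $G^+$ have $a\to c$ instead. Let $F$ be any graph obtained from $G$ by lines 2-3 of the algorithm. The following are equivalent:*

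1. *Some member $H$ of the class of $G$ contains $a\to c$ and has the same arrows as $G$ out of every node after $a$.*
2. *The line $a-c$ is free.*
3. *The pair $(a,c)$ is covered in $F$.*
4. *At most $2m$ covered switches, through ordered graphs, transform $G$ into $G^+$.*
5. *$G$ and $G^+$ are equivalent.*

*Proof.* Assume 1. The vector $e_c$ is the same for $G$ and $H$. Replacing $p_a$ with $p_a+\tau e_c$ merely subtracts $\tau$ from the parameter $R_{ac}$ of $H$. This gives 2.

Assume 2. The switches leading to $F$ change neither the model nor $e_c$, so the line is free in $F$. Lemma 2 gives 3.

Assume 3, and let $F^+$ result from switching $(a,c)$ in $F$. Consider an arrow $v\to u$ with $v\prec a$. Replacing $a-c$ with $a\to c$ preserves $Pa(v)$, $Ch(v)$, the adjacencies and the existing arrows. It can only shrink $T(v,u)$ and its set of neighbours. So the switches from $G$ to $F$ are also covered when performed from $G^+$, and they lead to $F^+$. Going from $G$ to $F$, then to $F^+$, and then back to $G^+$ gives 4.

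Finally, 4 implies 5 by Lemma 1, and 5 implies 1 with $H=G^+$. ∎

**Proof of Theorem 3.** The if part is Lemma 1. Conversely, let $G\neq H$ be equivalent. They have the same adjacencies. Let $a$ be the last node whose children differ, say $a\to c$ is in $H$ and $a-c$ is in $G$. By Lemma 3, at most $2m$ switches transform $G$ into $G^+$.

This step removes one difference between the two graphs and preserves the union of their arrows. After at most $m$ such steps, each applied to one of the graphs, both have exactly that union as their arrows. Reversing the switches applied to $H$ gives the desired sequence. ∎

**Proof of Theorem 4.** By Lemma 3, line 4 adds an arrow exactly when the result is in the class. So it adds only arrows of $G^*$. Assume inductively that $G$ and $G^*$ have the same arrows out of every node after $a$. If $a\to c$ is in $G^*$, then statement 1 of Lemma 3 holds with $H=G^*$, and the arrow is added.

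Each of the two loops runs at most $m$ times, and covered pairs are recognized by graph search. Finally, $G$ and $H$ are equivalent if and only if $G^*=H^*$. ∎

**Proof of Theorem 5.** For a set $\mathcal S$ of arrows of $G^*$, let $G_{\prec v}$ result from $G^*$ by turning into lines the arrows of $\mathcal S$ with tails $\prec v$. Define $G_{\preceq v}$ likewise. Call $\mathcal S$ *admissible* if every $v\to t$ in $\mathcal S$ is covered in $G_{\prec v}$.

In $G_{\prec v}$, we have $T(v,t)=T^*(v,t)$. Hence C1 holds for all these arrows exactly when $\mathcal S$ obeys the closure rule, and C2 holds for all of them exactly when $\mathcal S$ has no conflict.

Suppose that the closure $\mathcal S$ of the given arrow has no conflict, so that it is admissible. Switch its arrows in increasing order of their tails. Switching an arrow out of $v$ leaves the other covered arrows out of $v$ covered, because their sets $T$ can only shrink and gain no neighbour other than $v$. So every switch is covered, and $G^*_{\mathcal S}$ is in the class.

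Conversely, suppose that the given arrow is not compelled. Choose $\mathcal S$ containing it such that $G^*_{\mathcal S}$ is in the class. We enlarge $\mathcal S$ to an admissible set by visiting the nodes from last to first. When $v$ is reached, the following hold:

- (i) $G_{\preceq v}$ is in the class.
- (ii) Every arrow in $\mathcal S$ with tail $v'\succ v$ is covered in $G_{\prec v'}$.

Starting from $G_{\preceq v}$, switch covered arrows with heads $\preceq v$ until none is left. Call the result $F$, and add the switched arrows to $\mathcal S$, so that now $G_{\preceq v}=F$. The added arrows have both ends $\preceq v$, so (ii) is preserved.

Every pair $(v,t)$ with $v\to t$ in $\mathcal S$ is covered in $F$, by Lemma 3 with $H=G^*$. Take such a pair and a node $u\in T^*(v,t)$. Choose a path of lines from $t$ to $u$ within $Ch_{G^*}(v)$, and let $t'$ be its last node with $v\to t'$ in $\mathcal S$. Then $u$ belongs to $T(v,t')$ computed in $F$, so $u$ meets the requirements of C1 and C2. Hence $v\to t$ is covered in $G_{\prec v}$, which gives (ii) for the next node.

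Restoring the arrows out of $v$ one at a time keeps us in the class, again by Lemma 3 with $H=G^*$. This gives (i) for the next node.

The final set $\mathcal S$ is admissible. It therefore contains the closure of the given arrow and has no conflict. A conflict in a subset would be a conflict in $\mathcal S$, so the closure has none. ∎

**Proof of Theorem 6.** Two nodes and a set that separates them in exactly one of the graphs certify non-equivalence. The certificate can be checked in polynomial time by searching for connecting routes, using as states the pairs of a node and the edge by which it was entered. So the problem is in coNP.

For hardness, take a 3-CNF formula with variables $x_i$ and clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$. Construct a graph $F$ with two nodes $a$ and $b$, a node for each literal, and a node $y_{jk}$ for each occurrence of a literal. Its edges are
$$a\to x_i-\bar x_i\leftarrow b,\qquad a-y_{j1}-y_{j2}-y_{j3}-b,\qquad \ell_{jk}\to y_{jk}.$$
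We call the first two kinds of paths variable paths and clause paths.

We claim that some set separates $a$ and $b$ in $F$ if and only if the formula is satisfiable. Let $Z$ separate them. Every clause path has a node in $Z$, so every clause has a literal in $An(Z)$. No two complementary literals are in $An(Z)$, since their variable path would be connecting. So the formula is satisfiable.

Conversely, take a satisfying assignment, and let $Z$ consist of the true literals and their children. No connecting path between $a$ and $b$ uses an arrow $\ell\to y$. Indeed, if $\ell$ is true, then it is a blocking non-collider. If $\ell$ is false, then $y$ is a collider outside $An(Z)$. Only the variable and clause paths remain. Each variable path has a false literal, which is a collider outside $An(Z)$. Each clause path has a non-collider that is in $Z$ together with its only parent. This proves the claim.

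Now add two nodes $c$ and $d$, and the edges $a\to c$, $a-d$, $b-c$ and $b-d$. Obtain $G$ by adding $c-d$, and $G^+$ by adding $c\to d$ instead. Both are ordered graphs if we list $a$, $b$, the literals, the occurrences, $c$ and $d$.

**Case 1.** The formula is satisfiable. With $Z$ as above, $Z\cup\{d\}$ separates $a$ and $b$ in $G$. Indeed, each new path starts with $a\to c$ and is blocked at $c$, or starts with $a-d$ and is blocked at $d$.

Consider any ordered graph with the same adjacencies that contains $c\to d$. In it, $c$ is an ancestor of $Z\cup\{d\}$ without belonging to that set. So the path $a,c,b$ is connecting whether or not $c$ is a collider. No such graph, and in particular not $G^+$, is Markov equivalent to $G$.

**Case 2.** The formula is unsatisfiable. Take a route connecting two distinct nodes outside some set $Z$, in either $G$ or $G^+$. If it stays in $\{c,d\}$, then its ends are adjacent in both graphs. Otherwise, each maximal stretch inside $\{c,d\}$ is bordered by $a$ or $b$. These two nodes have no parents, so they are never colliders, and they are outside $Z$ if they occur on the route. Modify each stretch as follows:

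- If it contains an end of the route, use the edge from that end to the bordering node.
- If it lies between two occurrences of the same node, delete it and merge them.
- If it lies between $a$ and $b$, replace it with a route in $F$ that is connecting given $Z\setminus\{c,d\}$. One exists by the claim.

The new route is connecting and avoids the edge between $c$ and $d$, so it is connecting in both graphs. Hence $G$ and $G^+$ are Markov equivalent.

The two cases prove both hardness statements. ∎

**Proof of Theorem 7.** Take the nodes $a,b,c,d,y_1,y_2,y_3,z_1,z_2,z_3$, the lines
$$c-y_1-y_2-y_3-c,\qquad d-z_1-z_2-z_3-d,\qquad a-d,\qquad b-c,$$
and, for $i=1,2,3$, the arrows
$$a\to c,\quad a\to y_i,\quad d\to y_i,\qquad b\to d,\quad b\to z_i,\quad c\to z_i.$$
Obtain $G$ by adding $c\to d$, and $H$ by adding $d\to c$. The permutation that exchanges $a$ with $b$, $c$ with $d$, and $y_i$ with $z_i$ maps $G$ to $H$.

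The graph $G$ has no covered pair, and hence neither has $H$:

- A line on either chordless four-cycle violates C2 in both directions.
- The pairs $(a,d)$ and $(b,c)$ violate C2, due to $z_1$ and $y_1$ respectively.
- The pairs $(d,a)$ and $(c,b)$ violate C1, since $a$ and $b$ have no parents.
- The arrows out of $a$ and $b$ violate C2, due to $b-c$ and $a-d$ respectively.
- The arrows out of $c$ and $d$ violate C1, due to their parents $a$ and $b$ respectively.

We compute $M(G)$ with Theorem 1. Let $\mathcal Y$ and $\mathcal Z$ be the spans of the $p_{y_i}$ and of the $p_{z_i}$. The constraints among these six childless nodes are zeros of $P$, and they include $\mathcal Y\perp\mathcal Z$. Given this, the spaces
$$\mathcal A=E_{Ch(a)}=\operatorname{span}(e_c,\mathcal Y),\qquad \mathcal B=E_{Ch(b)}=E_{Ch(c)}=\operatorname{span}(e_d,\mathcal Z)$$
are orthogonal. Their sum is the span of the eight $p_v$ with $v\ne a,b$. Let $\Pi$ be the projection onto it.

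The vectors $e_a-p_a$ and $e_d-p_d$ are orthogonal to $\mathcal Z$, while $e_b-p_b$ and $e_c-p_c$ are orthogonal to $\mathcal Y$. So the constraint of every non-adjacent pair $\{u,v\}\neq\{a,b\}$ reduces to $P_{uv}=0$. The remaining constraint is $\langle p_a,(I-\Pi)p_b\rangle=0$, because $\mathcal A\perp\mathcal B$. This description is invariant under the permutation above. Hence $M(G)=M(H)$.

Finally, for arbitrary simple $G$ and $H$, we have $M(G)\subseteq M(H)$ if and only if the constraints of $H$ vanish identically after substituting (1) for $G$. Evaluating them requires solving at most $n$ positive definite linear systems. So they have arithmetic circuits of polynomial size in which no divisor is identically zero. Keeping numerators and denominators separately removes the divisions. Whether a division-free circuit computes the zero polynomial is decidable in randomized polynomial time with one-sided error (Ibarra and Moran, 1983). We apply this test to both inclusions. ∎

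## References

Andersson, S. A., Madigan, D. and Perlman, M. D. Alternative Markov Properties for Chain Graphs. *Scandinavian Journal of Statistics*, 28:33-85, 2001.

Andersson, S. A. and Perlman, M. D. Characterizing Markov Equivalence Classes for AMP Chain Graph Models. *The Annals of Statistics*, 34:939-972, 2006.

Chickering, D. M. A Transformational Characterization of Equivalent Bayesian Network Structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 87-98, 1995.

Frydenberg, M. The Chain Graph Markov Property. *Scandinavian Journal of Statistics*, 17:333-353, 1990.

Hu, Z. and Evans, R. J. Faster Algorithms for Markov Equivalence. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.

Ibarra, O. H. and Moran, S. Probabilistic Algorithms for Deciding Equivalence of Straight-Line Programs. *Journal of the ACM*, 30:217-228, 1983.

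Meek, C. and Sadeghi, K. Characterizing and Identifying Separable Graphical Models. arXiv:2607.01057, 2026.

Meijerink, J. A. and van der Vorst, H. A. An Iterative Solution Method for Linear Systems of Which the Coefficient Matrix Is a Symmetric M-Matrix. *Mathematics of Computation*, 31:148-162, 1977.

Mogensen, S. W. Weak Equivalence of Local Independence Graphs. arXiv preprint, 2023.

Nowzohour, C., Maathuis, M. H., Evans, R. J. and Bühlmann, P. Distributional Equivalence and Structure Learning for Bow-free Acyclic Path Diagrams. *Electronic Journal of Statistics*, 11:5342-5374, 2017.

Peña, J. M. Alternative Markov and Causal Properties for Acyclic Directed Mixed Graphs. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*, 2016. arXiv:1511.05835.

Peña, J. M. Causal Effect Identification in Alternative Acyclic Directed Mixed Graphs. *Proceedings of Machine Learning Research*, 73:21-32, 2017.

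Peña, J. M. and Bendtsen, M. Causal Effect Identification in Acyclic Directed Mixed Graphs and Gated Models. *International Journal of Approximate Reasoning*, 90:56-75, 2017.

van Ommen, T. Efficiently Deciding Algebraic Equivalence of Bow-Free Acyclic Path Diagrams. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*, 2024.

Zhang, J. and Spirtes, P. A Transformational Characterization of Markov Equivalence for Directed Acyclic Graphs with Latent Variables. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005.
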